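# Nonlinear Aliasing in Latent Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hasan, Pereira, Farsiu and Tarokh showed that a latent stochastic differential equation (SDE) with isotropic noise and its decoder are identifiable up to an isometry for all but finitely many sampling intervals, when transitions follow the Euler–Maruyama approximation. We study how much of this holds for the exact transitions. In each dimension $d\ge5$ we construct one SDE with quadratic drift whose decoder is not identifiable at any sampling interval, even up to an affine map. A smooth truncation has Lipschitz drift and gives a minimax lower bound of order $1/\log N$ for recovering the latent variables from $N$ observations. We also prove two positive results, for decoders that are proper $C^2$ embeddings and a known, deconvolvable noise law. If the true drift is $L$-Lipschitz and the sampling interval is at most $1/(16L)$, the decoder is identifiable up to an affine map among all models with locally Lipschitz, non-explosive drift. If the competing drift is also Lipschitz and the interval is small in terms of both drifts, the decoder and the drift are identifiable up to an isometry.

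## I. Introduction

Latent SDEs describe a high-dimensional time series through a few variables that evolve in continuous time. These variables can be interpreted only to the extent that the data determine them. Since the data are recorded at discrete times, identifiability depends on the transition law between two consecutive frames.

To fix the setting, suppose that we observe

$$X_t=f(Z_t)+\epsilon_t,\qquad t=0,\Delta,2\Delta,\dots,\tag{1}$$

where the decoder $f$ is unknown, the noise terms are i.i.d. and independent of $Z$, and $Z_t\in\mathbb R^d$ solves

$$dZ_t=\mu(Z_t)\,dt+dW_t\tag{2}$$

with unknown drift $\mu$. Hasan et al. [1] replace the transition law of (2) by $\mathcal N(z+\Delta\mu(z),\Delta I)$. For that model, [1, Theorem 5] determines $(f,\mu)$ up to an isometry for all but finitely many $\Delta$, with no growth condition on the drift. The effect of changing the integrator is left there as a question.

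We treat the exact solution of (2), which is what more accurate integrators approximate. Our results go in two directions.

(i) For $d\ge5$, one dissipative SDE with quadratic drift has, for **every** $\Delta>0$, an equivalent isotropic model whose latent variables are a non-affine function of the true ones (Theorem 3). With strong coupling, all but at most four coordinates are almost entirely unrecoverable (Theorem 6). A truncated version gives a $1/\log N$ lower bound for Lipschitz drifts (Theorem 7).

(ii) For regular decoders, no such example exists when the true drift is affine, or when $\Delta\operatorname{Lip}(\mu^*)\le1/16$ (Theorem 4). The full isometry conclusion holds when both drifts are Lipschitz and $\Delta$ is small (Theorem 5).

We first discuss earlier work, collect facts about SDEs, and define the problem. We then give the construction, the identifiability results, and their consequences for estimation. The longer proofs are in the appendices.

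## II. Related Work

The argument of [1] adapts the exponential-family method of [2]. Later results for latent Markov models, such as [3], [4], also use Gaussian transitions. The exact transitions of a nonlinear SDE generally have neither structure.

When whole paths are observed, quadratic variation gives direct information about the Jacobian of the decoder. This idea appears in [5]. The recent work [6] uses it to identify latent SDEs from two diffusion regimes, assuming that the laws of the continuous paths agree. Quadratic variation is unavailable at a fixed sampling interval.

For directly observed linear SDEs, the ambiguity caused by sampling is the classical aliasing problem of Phillips [7] and Hansen and Sargent [8]. Our construction uses their mechanism, the non-uniqueness of the matrix logarithm. Their examples relate two linear models and give only linear changes of the latent variables.

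Reversibility rules out aliasing [9], and underlies the low-frequency estimation theory in [10], [11]. We assume neither reversibility nor stationarity in our positive results. We do use an observation exploited in [9]: any generator compatible with the data commutes with the transition operator.

To our knowledge, earlier work contains neither a non-affine alias between two isotropic SDEs nor an identifiability theorem for an unknown decoder under exact sampling with a general Lipschitz drift.

## III. Stochastic Differential Equations

A drift is *admissible* if it is locally Lipschitz and solutions of (2) do not explode. We write $P_t\varphi(x)=\mathbb E_x\varphi(Z_t)$ and $\mathcal A=\frac12\nabla^2+\mu\cdot\nabla$. Here $\nabla^2$ is the Laplacian, and $D^2$ denotes the Hessian. We use three standard facts.

**(F1) Regularity** [12, Ch. 2]. For $t>0$ there is a positive continuous transition density $p_t(x,y)$. The functions $p_t(\cdot,y)$ and $P_t\varphi$, for bounded Borel $\varphi$, are classical solutions of $\partial_tw=\mathcal Aw$. If $\varphi\in C_c^\infty$, then $\mathcal AP_t\varphi=P_t\mathcal A\varphi$.

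**(F2) Interior estimates** [13]. Suppose that $\partial_tw=\frac12\nabla^2w+b\cdot\nabla w+cw+F$ on $(-2,0]\times B_2$, with $|b|,|c|\le M$. Then

$$|\nabla w(0,0)|\le C(\sup|w|+\sup|F|).$$

If $F=0$ and $w\ge0$, Harnack's inequality gives $w(-1,0)\le C\inf_{B_1}w(0,\cdot)$. The constants depend only on $d$ and $M$.

**(F3) Brownian estimates.** The Cameron–Martin formula and symmetry give

$$\mathbb P\Big(\sup_{s\le t}|W_s-sv|\le r\Big)\ge e^{-t|v|^2/2}\,\mathbb P\Big(\sup_{s\le t}|W_s|\le r\Big).$$

For each $\eta\in(0,1)$, we also have $\mathbb P(\sup_{s\le t}|W_s|\ge r)\le C_{d,\eta}e^{-(1-\eta)r^2/(2t)}$.

## IV. Problem Definition

A *model* is a triple $\phi=(f,\mu,\gamma)$. The decoder $f:\mathbb R^d\to\mathbb R^n$ is a proper $C^2$ embedding, the drift $\mu$ is admissible, and the initial law $\gamma$ has full support. As in [1], the noise law is fixed and its characteristic function is nonzero almost everywhere. Zero noise is allowed. Two models are *$\Delta$-equivalent* if (1) and (2) give the same law of $(X_0,X_\Delta)$.

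**Problem 1.** Given a true model $\phi^*=(f^*,\mu^*,\gamma^*)$, describe the models that are $\Delta$-equivalent to it.

**Proposition 1.** *The models $\phi$ and $\phi^*$ are $\Delta$-equivalent if and only if there is a $C^2$ diffeomorphism $h$ of $\mathbb R^d$ with $f\circ h=f^*$, $\gamma=h_\#\gamma^*$, and*

$$(P_\Delta\varphi)\circ h=P^*_\Delta(\varphi\circ h)\quad\text{for all bounded Borel }\varphi.\tag{3}$$

*In that case the entire observed sequences have the same law.*

*Proof.* Assume equivalence. As in [1], [2], dividing characteristic functions shows that the noiseless pairs have the same law. The ranges of the decoders are closed, so both equal the support of the first noiseless observation. Thus $h=f^{-1}\circ f^*$ is a $C^2$ diffeomorphism, and $(h(Z_0^*),h(Z_\Delta^*))$ has the law of $(Z_0,Z_\Delta)$. This gives (3) almost everywhere for $\gamma^*$, and hence everywhere by (F1). The converse and the last assertion follow from the Markov property. ∎

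## V. Constructing Equivalent Latent SDEs

### A. A family of modulated oscillators

Write $\mathbb R^d=\mathbb R^m\times\mathbb C^k$. Let $a\in\mathbb R^m$, and let $B$ be a real $m\times m$ matrix whose symmetric part $S=(B+B^\top)/2$ is positive definite. Consider

$$
\begin{aligned}
dU_t&=-BU_t\,dt+S^{1/2}dW_t^1,\\
dV_t&=(-1+i\,a^\top BU_t)V_t\,dt+dW_t^2,
\end{aligned}\tag{4}
$$

where $(W^1,W^2)$ is a standard Brownian motion in $\mathbb R^d$. Thus $V$ is a damped oscillator whose frequency is set by an Ornstein–Uhlenbeck process. In the coordinates $(S^{-1/2}U,V)$, equation (4) has the form (2) with a quadratic drift.

**Lemma 2.** *Equation (4) does not explode. The time-$\Delta$ transition law of $(U_t,e^{ia\cdot U_t}V_t)$ depends on $(B,a)$ only through*

$$e^{-\Delta B},\qquad B^{-1}Sa,\qquad a^\top Sa.\tag{5}$$

*Proof.* Put $\Phi_t=\int_0^ta^\top BU_s\,ds$. The second equation has the global solution

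$$V_t=e^{i\Phi_t}\Big(e^{-t}V_0+\int_0^te^{-(t-s)}e^{-i\Phi_s}dW_s^2\Big).$$

Conditionally on $W^1$ and the initial state, the integral is an isotropic Gaussian vector with variance $(1-e^{-2t})/2$ in each real coordinate. The first equation gives

$$\Phi_t=a\cdot(S^{1/2}W_t^1-U_t+U_0).$$

Hence, with $Y_t=e^{ia\cdot U_t}V_t$,

$$U_\Delta=e^{-\Delta B}U_0+\xi,\qquad Y_\Delta=e^{i\eta}(e^{-\Delta}Y_0+\zeta),$$

where $\xi=\int_0^\Delta e^{-(\Delta-s)B}S^{1/2}dW_s^1$ and $\eta=a\cdot S^{1/2}W_\Delta^1$. The vector $\zeta$ is independent of $(\xi,\eta)$ and the initial state, and its law depends only on $\Delta$. The pair $(\xi,\eta)$ is centered Gaussian, with

$$
\begin{aligned}
\operatorname{Cov}\xi&=\tfrac12\big(I-e^{-\Delta B}e^{-\Delta B^\top}\big),\\
\operatorname{Cov}(\xi,\eta)&=(I-e^{-\Delta B})B^{-1}Sa,\\
\operatorname{Var}\eta&=\Delta\,a^\top Sa.
\end{aligned}
$$

All three are determined by (5). ∎

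If $(B,a)$ and $(\tilde B,\tilde a)$ share the quantities (5), the map

$$(u,v)\longmapsto\big(u,e^{-i(\tilde a-a)\cdot u}v\big)$$

therefore carries one sampled process to the other. This map is non-affine whenever $\tilde a\ne a$.

### B. One SDE that is aliased at every sampling interval

For $d\ge5$, take $k=\lfloor(d-3)/2\rfloor$ and $m=d-2k\in\{3,4\}$. For $\theta>0$ define

$$\mu^*(u,v)=\big(-u,\ (-1+i\theta u_1)v\big).\tag{6}$$

This is (4) with $B=I$ and $a=\theta e_1$. It satisfies $z\cdot\mu^*(z)=-|z|^2$ and has stationary law $\mathcal N(0,I/2)$.

**Theorem 3.** *Let $d\ge5$ and let $\mu^*$ be given by (6). For every $\Delta>0$ there are an admissible quadratic drift $\mu$ and a non-affine analytic diffeomorphism $h$ such that*

$$(f^*,\mu^*,\gamma^*)\quad\text{and}\quad(f^*\circ h^{-1},\mu,h_\#\gamma^*)$$

*are $\Delta$-equivalent for every decoder $f^*$ and initial law $\gamma^*$. For $d=4$ the same conclusion holds with a quadratic true drift that depends on $\Delta$.*

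*Proof.* Suppose first that $m=3$. Set $\omega=2\pi/\Delta$ and

$$
\tilde B=\begin{pmatrix}1&0&0\\1&1&-\omega\\0&\omega&1\end{pmatrix},\qquad
\tilde S=\begin{pmatrix}1&\frac12&0\\\frac12&1&0\\0&0&1\end{pmatrix},
$$

$$
a=\begin{pmatrix}2\omega(4\omega^2+1)\\-8\omega\\4\omega^2-1\end{pmatrix},\qquad
\delta=\begin{pmatrix}4\omega\\0\\-8\omega^2\end{pmatrix},\qquad \tilde a=a+\delta.
$$

The matrix $\tilde S$ is the symmetric part of $\tilde B$ and is positive definite. We check that $(\tilde B,\tilde a)$ and $(I,a)$ share the quantities (5).

The eigenvalues of $\tilde B$ are $1$ and $1\pm i\omega$. They are distinct, so $e^{-\Delta\tilde B}=e^{-\Delta}I$. Next,

$$(\tilde B-\tilde S)a=(4\omega,\,2\omega,\,-8\omega^2)^\top=\tilde S\delta,$$

which gives $\tilde B^{-1}\tilde S\tilde a=a$. Since $\tilde B-\tilde S$ is skew-symmetric, it also gives $a^\top\tilde S\delta=0$. Therefore

$$\tilde a^\top\tilde S\tilde a=|a|^2+a_1a_2+16\omega^2+64\omega^4=|a|^2.$$

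These identities are preserved by a common scaling of $a$ and $\delta$, and by an orthogonal change of basis. We may thus arrange that $a=\theta e_1$. Then $\delta=\theta\delta_0$, where $\delta_0$ depends only on $\Delta$ and is not a multiple of $e_1$. If $m=4$, extend the matrices by a diagonal entry $1$ and the vectors by a zero. Lemma 2 and Proposition 1 now apply with

$$h(u,v)=\big(\tilde S^{-1/2}u,\ e^{-i\delta\cdot u}v\big).\tag{7}$$

For $d=4$, take $m=2$ and $k=1$, and let $J$ be rotation by $\pi/2$. Choose $a\ne0$ and put

$$B=I+\frac\pi\Delta J,\qquad \tilde B=B^\top,\qquad \tilde a=B^\top B^{-1}a.$$

Both symmetric parts equal $I$, and both exponentials in (5) equal $-e^{-\Delta}I$. The matrix $B^\top B^{-1}$ is a nontrivial rotation. Hence the quantities (5) agree and $\tilde a\ne a$. ∎

The drift (6) is smooth, so it meets the hypothesis on the drift in [1, Theorem 5]. With exact transitions, the finite exceptional set of that theorem becomes all of $(0,\infty)$, even if affine maps are allowed.

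## VI. Identifiability

The drift (6) is not globally Lipschitz. The next theorem shows that this is necessary for an example that works at every $\Delta$, and that degree two is the least possible for a polynomial drift.

**Theorem 4.** *Suppose that either*

1. *$\mu^*$ is globally Lipschitz and $\Delta\operatorname{Lip}(\mu^*)\le1/16$, or*
2. *$\mu^*$ is affine and $\Delta>0$ is arbitrary.*

*Then every model that is $\Delta$-equivalent to $\phi^*$ has a decoder of the form $f(z)=f^*(Az+b)$ with $A$ invertible.*

The competing drift need only be admissible. The proof, in Appendix A, extracts functions from the tails of the transition law that must be convex in the coordinates of every equivalent model.

An isometry requires a restriction on the competing drift as well.

**Theorem 5.** *For each $d$ there is $c_d>0$ with the following property. Suppose that $\phi$ and $\phi^*$ are $\Delta$-equivalent and*

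$$\Delta\max\Big\{\operatorname{Lip}(\mu^*),\ \operatorname{Lip}(\mu),\ \inf_z|\mu^*(z)|^2\Big\}\le c_d.$$

*Then there are an orthogonal matrix $Q$ and a vector $b$ such that*

$$f(z)=f^*(Qz+b),\qquad \mu(z)=Q^\top\mu^*(Qz+b),$$

*and $z\mapsto Qz+b$ carries $\gamma$ to $\gamma^*$.*

*Proof.* See Appendix B. ∎

Classical linear aliasing [7], [8] shows the limits of both statements for $d\ge2$. In the plane, let $M$ be invertible with $\operatorname{tr}\big((M^\top M)^{-1}\big)=2$, and consider the drift $(j\pi/\Delta)MJM^{-1}z$ for an integer $j\ge1$. In the coordinate $x=M^{-1}z$, rotation averages the noise covariance, and the transition law is $\mathcal N((-1)^jx,\Delta I)$.

For $j=2$ this is the transition law of Brownian motion, so "affine" cannot be replaced by "isometric" in Theorem 4. For $j=1$, compare $M=I$ with a nearby non-orthogonal $M$. This shows that $c_d\le\pi$, so the dependence of $\Delta$ on the Lipschitz constants in Theorem 5 has the right order.

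## VII. Practical Considerations

For a square-integrable encoder $q:\mathbb R^n\to\mathbb R^d$, define

$$\mathcal L_\phi(q)=\inf_{A,b}\ \mathbb E_\phi\big|Aq(X_0)+b-Z_0\big|^2.$$

This is the population form of the latent error used in [1], with all affine alignments allowed. A lower bound on it also applies to orthogonal alignment. If $q$ is estimated from data, the loss is evaluated on a fresh observation. The next two theorems hold for every decoder $f^*$, even without observation noise, and are proved in Appendix C.

### A. Error with unlimited data

**Theorem 6.** *Fix $d\ge5$, $\Delta>0$ and $\eta>0$, and let $k=\lfloor(d-3)/2\rfloor$. For all sufficiently large $\theta$, there is a family of models $\phi_\alpha$, each $\Delta$-equivalent to the stationary model with drift (6), such that every estimator $\hat q$ based on the whole observed sequence satisfies*

$$\sup_\alpha\ \mathbb E\,\mathcal L_{\phi_\alpha}(\hat q)\ge(1-\eta)k.$$

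The last $2k\ge d-4$ latent coordinates have total variance $k$. On these coordinates, the proof shows that the worst-case error is almost that of a constant estimator.

### B. Error with Lipschitz drifts

**Theorem 7.** *Fix $d\ge5$ and $\Delta>0$. There is $c>0$ such that, for all large $N$, there are two stationary models $\phi_1,\phi_2$, with decoders $f^*$ and $f^*\circ h_N^{-1}$, that have the following properties.*

1. *Both drifts, $h_N$ and $h_N^{-1}$ are smooth, and their derivatives of each positive order are bounded uniformly in $N$. The first drift is $2$-Lipschitz.*
2. *Every estimator $\hat q$ based on $X_0,\dots,X_{N\Delta}$ satisfies*

$$\max_{j=1,2}\ \mathbb E_{\phi_j}\mathcal L_{\phi_j}(\hat q)\ge\frac c{\log N}.$$

For $\Delta\le1/32$, the first model is identifiable up to an affine map by Theorem 4. That identifiability therefore carries no uniform polynomial rate. The second drift has Lipschitz constant at least $2\pi/\Delta$, so this bound does not apply in the smaller class of Theorem 5.

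## VIII. Discussion

For exact transitions, identifiability of an isotropic latent SDE depends on the growth of the drift. A quadratic drift can hide a nonlinear change of variables at every sampling rate. A Lipschitz drift cannot do so at high rates, and bounding the Lipschitz constant of the fitted drift as well restores the conclusion of [1].

We have not settled drifts of intermediate growth, general Lipschitz drifts at large $\Delta$, or the existence of non-affine aliases in dimensions two and three. We have not tried to optimize the constants $1/16$ and $c_d$.

## Appendix A. Proof of Theorem 4

Rescale time by $\Delta$ and both latent spaces by $\sqrt\Delta$, so that $\Delta=1$. Let $h$ be given by Proposition 1.

Call a continuous function $u$ a *profile* of $P_1$ if it is a locally uniform limit

$$u=\lim_{R\to\infty}\frac{\log P_1\varphi_R-c_R}{R}$$

along some sequence, where the $c_R$ are constants and the $\varphi_R$ are bounded positive Borel functions. By (3), if $u$ is a profile of $P_1^*$, then $u\circ h^{-1}$ is a profile of $P_1$.

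The proof has three steps. We show that profiles are convex, construct enough profiles of the true model, and deduce that $h$ is affine. Step (I) is an asymptotic analogue of the Harnack estimates of Li–Yau and Hamilton [14], [15]. Step (II) uses Varadhan's logarithmic limit for hitting times [16].

### Step (I)

**Lemma A.1.** *For every admissible drift, all profiles of $P_1$ are convex.*

*Proof.* Fix $x,v\in\mathbb R^d$ and $\rho>\max\{2,|v|\}$. Let $M$ bound $|\mu|$ on $B(x,\rho+1)$, and put $w(t,z)=P_t\varphi(z)$ for a bounded positive $\varphi$. Constants may depend on $x,\rho,\mu$, but not on $\varphi$.

We first claim that, for $x',z\in\bar B(x,\rho)$ and $0<s\le1/2$,

$$w(1,x')\ge c\,w(1-s,z)\exp\Big(-\frac{|x'-z|^2+1}{2s}\Big).\tag{A.1}$$

For $s$ bounded away from zero, this follows by chaining Harnack's inequality. For small $s$, put

$$\eta=(1+4\rho^2)^{-1},\qquad r=\sqrt{\eta s},\qquad t=(1-\eta)s.$$

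We may assume that $Ms\le r/2$. Harnack's inequality at scale $r$ gives $w(1-t,\cdot)\ge c\,w(1-s,z)$ on $\bar B(z,r)$.

Start the SDE at $x'$. Suppose that $x'+W$ stays within $r/2$ of the constant-speed path from $x'$ to $z$ on $[0,t]$. Then $Z$ stays within $r$ of that path, so $Z_t\in\bar B(z,r)$. By (F3), this event has probability at least $c\,e^{-|x'-z|^2/(2t)}$. Since $w(1,x')=\mathbb E_{x'}w(1-t,Z_t)$ and $|x'-z|^2/(1-\eta)\le|x'-z|^2+1$, we obtain (A.1).

Now start at $x$, and let $\tau$ be the minimum of $1/2$ and the exit time from $B(x,\rho)$. Exit by time $t$ requires $\sup_{s\le t}|W_s|\ge\rho-Mt$. Thus (F3) gives

$$\mathbb P(\tau\le t)\le Ce^{-(\rho^2-1/2)/(2t)}\qquad(t<1/2),$$

and consequently

$$\mathbb E\exp\Big(\frac{|Z_\tau-x|^2-1}{2\tau}\Big)\le C.$$

Since $w(1,x)=\mathbb E\,w(1-\tau,Z_\tau)$, some value $(s,z)$ of $(\tau,Z_\tau)$ satisfies

$$w(1-s,z)\ge c\,w(1,x)\exp\Big(\frac{|z-x|^2-1}{2s}\Big).$$

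Here $s=1/2$ or $|z-x|=\rho$. Combining this with (A.1), we get, for all $x'\in\bar B(x,\rho)$,

$$\log\frac{w(1,x')}{w(1,x)}\ge\frac{|z-x|^2-|z-x'|^2-2}{2s}-C.\tag{A.2}$$

Apply this to the functions $\varphi_R$ defining a profile $u$, obtaining pairs $(s_R,z_R)$. Let $K=\max_{\bar B(x,1)}u-u(x)$. When $|z_R-x|=\rho$, take $x'=x+(z_R-x)/\rho$ in (A.2). Otherwise $s_R=1/2$. Together these cases give

$$\limsup_R\frac1{Rs_R}\le\frac{2K}{2\rho-3}.$$

Adding (A.2) for $x'=x+v$ and $x'=x-v$ now yields

$$u(x+v)+u(x-v)-2u(x)\ge-\frac{2K(|v|^2+2)}{2\rho-3}.$$

Let $\rho\to\infty$. Then $u$ is midpoint convex and continuous, hence convex. ∎

This already proves case 2 of the theorem. If $\mu^*$ has linear part $A$, then

$$\log\mathbb E_xe^{R\xi\cdot Z_1^*}=R\,\xi\cdot e^Ax+c_R.$$

By Dini's theorem, the exponential can be truncated so that the expectation changes by at most a factor of two on $\bar B(0,R)$. Thus every linear function $\ell$ is a profile. Both $\pm\ell\circ h^{-1}$ are convex, so $h^{-1}$ is affine.

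### Step (II)

Assume from now on that $\operatorname{Lip}(\mu^*)\le1/16$.

**Lemma A.2.** *For each unit vector $e$, there is a profile $u$ of $P_1^*$ such that:*

1. *$u$ is $1$-Lipschitz, and $\max_{|v|=1}u(x+v)=u(x)+1$ for all $x$;*
2. *$u$ is nondecreasing along every unit vector $\xi$ with $\xi\cdot e\ge0.3$.*

*Proof.* Let $\tau$ be the first time that $e\cdot Z_t^*\ge2R$, and set

$$w_R(x)=\mathbb E_xe^{-R^2\tau/2}.$$

All estimates below hold for large $R$, uniformly for $x$ in a fixed compact set.

*The times that contribute.* Suppose that $\sup_{t\le2}|W_t-1.1Rte|\le1$. Gronwall's inequality gives

$$|Z_2^*-2.2Re|\le C+\frac{1.1R}{8}e^{1/8}<0.2R,$$

so $\tau\le2$. By (F3),

$$w_R(x)\ge c\,e^{-R^2}e^{-1.21R^2}=c\,e^{-2.21R^2}.\tag{A.3}$$

For $t\le5$, Gronwall's inequality also gives $\sup_{s\le t}|Z_s^*|\le e^{t/16}(C+\sup_{s\le t}|W_s|)$. Hence, for each fixed $t\in(0,5]$,

$$e^{-R^2t/2}\,\mathbb P_x(\tau\le t)\le e^{-(I(t)-o(1))R^2},$$

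where

$$I(t)=\frac t2+\frac{2e^{-t/8}}t\ge\frac t2+\frac2t-\frac14.$$

We have $I(t)\ge2.25$ when $t\le1$ or $t\ge4$. Partition $[0,1]$ and $[4,5]$ into intervals of length $1/50$. The event that $\tau$ lies in any one of them contributes at most $e^{-(2.24-o(1))R^2}$ to $w_R$. The event $\tau>5$ contributes at most $e^{-2.5R^2}$. Comparing with (A.3), we find

$$\mathbb E_x\big[e^{-R^2\tau/2};\,1<\tau<4\big]=(1-o(1))w_R(x).\tag{A.4}$$

By the Markov property, $e^{-R^2/2}P_1^*w_R(x)=\mathbb E_xe^{-R^2\tau_1/2}$, where $\tau_1$ is the first hitting time at or after time $1$. We have $\tau_1\ge\tau$, with equality when $\tau>1$. Thus

$$P_1^*w_R=(1-o(1))e^{R^2/2}w_R.\tag{A.5}$$

*Passing to the limit.* In the half-space $e\cdot x<2R$, the function $w_R$ solves $\mathcal A^*w_R=\frac12R^2w_R$. Applying (F2) at scale $1/R$ gives $|\nabla w_R|\le CRw_R$ on compact sets. A subsequence of

$$u_R=R^{-1}\log\big(w_R/w_R(0)\big)$$

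therefore converges locally uniformly to a function $u$. By (A.5), $u$ is a profile. Moreover,

$$|\nabla u_R|^2=1-R^{-1}\big(\nabla^2u_R+2\mu^*\cdot\nabla u_R\big).\tag{A.6}$$

The right side tends to $1$ in distributions. Weak lower semicontinuity gives $|\nabla u|\le1$ almost everywhere.

Fix $0<c<1$ and $\eta>0$. At an interior maximum of $u_R(z)-c\sqrt{\eta^2+|z-x|^2}$ on $\bar B(x,1)$, equation (A.6) would give $c^2\ge1-O(1/R)$. For large $R$ the maximum is therefore on the boundary. Letting $R\to\infty$, $\eta\to0$ and $c\to1$ proves the first assertion.

*Monotonicity.* Drive solutions from $x$ and $x+s\xi$, with $s>0$, by the same Brownian motion. Up to time $4$, their difference is within $s(e^{1/4}-1)<0.3s$ of $s\xi$. If $\xi\cdot e\ge0.3$ and the first solution reaches the half-space by time $4$, the second reaches it no later. Hence (A.4) gives $w_R(x+s\xi)\ge(1-o(1))w_R(x)$, which proves the second assertion. ∎

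### Step (III)

Put $g=h^{-1}$ and define the cubic form

$$T_x(v)=v\cdot Dh(x)^{-1}D^2h(x)[v,v].$$

If $c(s)=g(y+s\xi)$ is the image of a line, differentiating $h(c(s))$ twice gives

$$c'\cdot c''=-T_c(c').\tag{A.7}$$

Fix $x$ and a unit vector $e$, and take $u$ from Lemma A.2. Choose a unit vector $v$ with $u(x+v)=u(x)+1$. The function $b(z)=u(x)+|z-x|$ lies above $u$ and agrees with it at $x_t=x+tv$ for $0<t<1$. At these points, $\nabla b=v$ and $D^2b[v,v]=0$.

Monotonicity of $u$ implies that $v\cdot\xi\ge0$ for every unit $\xi$ with $\xi\cdot e\ge0.3$. The angle between $v$ and $e$ is therefore at most $\arcsin0.3<1/3$.

Let $c(s)=g\big(h(x_t)+sDh(x_t)v\big)$. By Lemma A.1, $u\circ c$ is convex. The function $b\circ c$ touches it from above at zero, so

$$0\le(b\circ c)''(0)=v\cdot c''(0)=-T_{x_t}(v).$$

Letting $t\to0$ gives $T_x(v)\le0$.

Suppose that $T_x\ne0$, and choose $e$ to maximize it on the unit sphere. As $T_x$ is odd, this maximum $M>0$ is also the maximum of $|T_x|$. On a great circle, $T_x$ is a trigonometric polynomial of degree at most three. Bernstein's inequality bounds its second derivative by $9M$. Thus $T_x\ge M/2$ within angle $1/3$ of $e$, a contradiction. When $d=1$, the contradiction is immediate because $v=e$.

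Hence $T\equiv0$. By (A.7), $g$ maps every line to a curve of constant speed. It remains to show that such a diffeomorphism is affine.

After a translation and a linear change of its argument, assume that $g(0)=0$ and $Dg(0)=I$. Put $G=Dg^\top Dg$. Constant speed means that

$$G(y)[y-z,y-z]=G(z)[y-z,y-z]\quad\text{for all }y,z.$$

Add the identities for $z=\xi$ and $z=-\xi$, and subtract twice the identity for $z=0$. The left side becomes $2G(y)[\xi,\xi]$, and the right side is a polynomial in $y$. Therefore $\det G$ is a positive polynomial.

The image of the segment $[0,y]$ has length $|y|$, so $g(B_r)\subset B_r$ for all $r$. The average of $\sqrt{\det G}$ over $B_r$ is thus at most one. For a nonconstant positive polynomial this average would tend to infinity. Hence $\det G=1$, and $g(B_r)$ has full measure in $B_r$.

If $|g(y)|<r<|y|$, a neighborhood of $y$ would map to an open subset of $B_r$ disjoint from $g(B_r)$. This is impossible, so $|g(y)|=|y|$. The image of $[0,y]$ therefore has length equal to the distance between its endpoints. It is a straight segment traversed at constant speed, which gives $g(y)=Dg(0)y=y$. ∎

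## Appendix B. Proof of Theorem 5

Rescale so that $\Delta=1$, and translate the true latent space. Taking $c_d$ small, we may assume that

$$\operatorname{Lip}(\mu^*),\ \operatorname{Lip}(\mu),\ |\mu^*(0)|\le\varepsilon,$$

where $\varepsilon\le1/16$ is as small as needed in terms of $d$. All constants in this appendix depend only on $d$.

By Theorem 4, $h(z)=Mz+b$. For either model started at a point, Gronwall's inequality shows that the state at time one is a deterministic vector plus $W_1+O(\varepsilon)$ in $L^2$. Both transition covariances are therefore $I+O(\varepsilon)$, so the singular values of $M$ are $1+O(\varepsilon)$.

In the true coordinates, the competing process has the law of the solution of

$$dZ_t'=\mu'(Z_t')\,dt+\sigma\,dW_t,$$

where $\mu'(z)=M^{-1}\mu(Mz+b)$ and $\sigma=(M^\top M)^{-1/2}$. We have $\sigma=I+O(\varepsilon)$ and $\operatorname{Lip}(\mu')\le C\varepsilon$. Define

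$$\Gamma=I-\sigma^2,\qquad \nu=\mu^*-\mu',\qquad \Lambda=\|\Gamma\|+\sup_z\frac{|\nu(z)|}{1+|z|}<\infty.$$

We will show that $\Lambda\le C\varepsilon\Lambda$. We first estimate the transition density, then show that $\nu$ is nearly affine at each scale, and finally compare moments.

### Step (I)

**Lemma B.1.** *Let $p=p_1^*$ and $r(x,y)=\log p(x,y)+|y-x|^2/2$. Then $r$ is locally Lipschitz and, with $\rho=1+|x|+|y|$,*

$$|\nabla_xr|+|\nabla_yr|\le C\varepsilon\rho,\qquad\|D_x^2r\|\le C\varepsilon\rho^2,$$

*where the derivative in $y$ exists almost everywhere.*

*Proof.* We use the Brownian bridge form of Girsanov's formula, as in [17]. Let $\beta$ be a standard bridge, written as $d\beta_t=d\tilde W_t-\beta_t(1-t)^{-1}dt$, and put $Y_t=x+t(y-x)+\beta_t$. Up to an additive constant, $r=\log\mathbb Ee^F$, where

$$F=\int_0^1\mu^*(Y_t)\cdot dY_t-\frac12\int_0^1|\mu^*(Y_t)|^2dt.$$

The variable

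$$G=\sup_t|\beta_t|+\int_0^1\frac{|\beta_t|}{1-t}\,dt$$

is an almost surely finite seminorm of a Gaussian process. Fernique's theorem gives $\mathbb Ee^{cG^2}<\infty$ for some $c>0$.

The variable $F$ is the sum of a martingale term with bracket at most $\varepsilon^2(\rho+G)^2$ and a term bounded by $C\varepsilon(\rho+G)^2$. For a continuous local martingale $N$ starting at zero, Cauchy–Schwarz gives

$$\mathbb Ee^{\lambda N_1}\le\big(\mathbb Ee^{2\lambda^2\langle N\rangle_1}\big)^{1/2}.$$

Thus $\mathbb Ee^{\pm2F}\le e^{C\rho^2}$ for small $\varepsilon$. In particular, the probability measure $d\mathbb Q=e^Fd\mathbb P/\mathbb Ee^F$ has a density of $L^2$ norm at most $e^{C\rho^2}$.

Let $F'$ correspond to endpoints $(x',y')$ and the same bridge, where $0<s=|x-x'|+|y-y'|\le1$. Then $H=(F'-F)/(\varepsilon s)$ is the sum of a martingale term with bracket at most one and a term bounded by $C(\rho+G)$. Hence $\mathbb Ee^{2cH^2}\le e^{C\rho^2}$ for a small $c>0$.

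Cauchy–Schwarz gives $\mathbb E_{\mathbb Q}e^{cH^2}\le e^{C\rho^2}$, and Jensen's inequality gives $\mathbb E_{\mathbb Q}|H|\le C\rho$. It follows that

$$r(x',y')-r(x,y)=\log\mathbb E_{\mathbb Q}e^{F'-F}\ge-C\varepsilon s\rho.$$

Exchanging the two pairs of endpoints proves the gradient bound.

Now fix $y$, and put $\psi=\log p_t^*(x,y)$ and $\zeta=\partial_{x_i}\psi-(y_i-x_i)/t$. By scaling, the gradient bound gives $|\zeta|\le C\varepsilon\rho$ for $t\in[1/2,1]$. Differentiating the backward equation gives, in distributions,

$$\partial_t\zeta-\tfrac12\nabla^2\zeta-(\nabla\psi+\mu^*)\cdot\nabla\zeta=\partial_i\mu^*\cdot\nabla\psi-\frac{\zeta+\mu_i^*}{t}.$$

The drift coefficient on the left is $O(\rho)$, and the right side is $O(\varepsilon\rho)$. Applying (F2) at scale $1/(2\rho)$ gives $|\nabla\zeta|\le C\varepsilon\rho^2$ at $t=1$. ∎

### Step (II)

The difference of the generators is $\mathcal D=\frac12\operatorname{tr}(\Gamma D^2)+\nu\cdot\nabla$. By (F1), both generators commute with the common time-one operator on $C_c^\infty$. Integrating by parts once, we obtain

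$$\int\varphi(y)\,\mathcal D_xp(x,y)\,dy=\int\big(p\,\nu(y)-\tfrac12\Gamma\nabla_yp\big)\cdot\nabla\varphi(y)\,dy.$$

By approximation, this holds for compactly supported Lipschitz $\varphi$. Take $\varphi=\chi/p(x,\cdot)$ with $\chi\in C_c^\infty$, and write $\psi=\log p$. Then

$$\int\chi\,\frac{\mathcal D_xp}{p}\,dy=\int\big(\nu(y)-\tfrac12\Gamma\nabla_y\psi\big)\cdot\big(\nabla\chi-\chi\nabla_y\psi\big)\,dy.\tag{B.1}$$

Fix a smooth probability density $\chi_0$ supported in the unit ball. For $\rho\ge1$, use

$$\chi(y)=-\rho^{-d}(\partial_i\chi_0)(y/\rho).$$

Then $\int\chi=0$, $\int y\chi=\rho e_i$, and $\int(|\chi|+|\nabla\chi|)\le C$.

Put $\xi=y-x$. By Lemma B.1, up to errors of size $C\varepsilon\Lambda(\rho+|x|)^2$, the two sides of (B.1) are

$$\int\chi\big(\tfrac12\xi^\top\Gamma\xi-\tfrac12\operatorname{tr}\Gamma+\nu(x)\cdot\xi\big)dy$$

and

$$\int\big(\nu(y)+\tfrac12\Gamma\xi\big)\cdot(\nabla\chi+\chi\xi)\,dy.$$

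The terms containing $\Gamma$ cancel. What remains of the first expression is $\rho\,\nu_i(x)$. What remains of the second is affine in $x$, with gradient at most $C\Lambda\rho$. Thus there is an affine vector field $K_\rho$ such that

$$\|DK_\rho\|\le C\Lambda,\qquad|\nu(z)-K_\rho(z)|\le C\varepsilon\Lambda\frac{(\rho+|z|)^2}{\rho}\quad\text{for all }z.\tag{B.2}$$

### Step (III)

Start $Z^*$ and $Z'$ at $x$, drive them by the same Brownian motion, and put $\rho=1+|x|$. Then

$$Z_t^*-Z_t'=(I-\sigma)W_t+\int_0^t\nu(Z_s^*)\,ds+\int_0^t\big(\mu'(Z_s^*)-\mu'(Z_s')\big)ds.$$

For $t\le1$, Gronwall's inequality bounds the $L^2$ norm of this difference by $C\Lambda\rho$. Therefore

$$Z_1^*-Z_1'=(I-\sigma)W_1+\int_0^1\nu(Z_s^*)\,ds+O_{L^2}(\varepsilon\Lambda\rho).\tag{B.3}$$

The two endpoints have the same law, so $\int_0^1\mathbb E\nu(Z_s^*)\,ds=O(\varepsilon\Lambda\rho)$.

We also have $|\mathbb EZ_s^*-x|\le C\varepsilon\rho$ and $\mathbb E|Z_s^*|^2\le C\rho^2$. By (B.2), these imply $\mathbb E\nu(Z_s^*)=\nu(x)+O(\varepsilon\Lambda\rho)$. Hence

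$$|\nu(x)|\le C\varepsilon\Lambda(1+|x|)\quad\text{for all }x.\tag{B.4}$$

For small $\varepsilon$ this gives $\Lambda\le2\|\Gamma\|\le C\varepsilon$.

Now take $x=0$. By (B.3) and (B.4),

$$Z_1^*-Z_1'=(I-\sigma)W_1+O_{L^2}(\varepsilon\Lambda),\qquad Z_1^*+Z_1'=2W_1+O_{L^2}(\varepsilon).$$

Equality of second moments says that the symmetric part of $\mathbb E[(Z_1^*-Z_1')(Z_1^*+Z_1')^\top]$ vanishes. Thus $\|I-\sigma\|\le C\varepsilon\Lambda$.

Together with (B.4), this gives $\Lambda\le C\varepsilon\Lambda$. For small $\varepsilon$ we conclude that $\Lambda=0$. Hence $M$ is orthogonal and $\mu'=\mu^*$. Undoing the normalization proves the theorem. ∎

## Appendix C. Lower Bounds for the Latent Error

For an encoder $q$, let $\Pi$ be the orthogonal projection in $L^2$ onto the span of the centered coordinates of $q(X_0)$. Its rank is at most $d$. For centered latent variables,

$$\mathcal L_\phi(q)=\sum_{j=1}^d\|(I-\Pi)Z_{0,j}\|_{L^2}^2.$$

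Throughout, $(U,V)\sim\mathcal N(0,I/2)$, so that $\mathbb Ee^{i\xi\cdot U}=e^{-|\xi|^2/4}$.

### A. Proof of Theorem 6

For $\alpha\in[0,2\pi)$, rotate the pair $(\tilde B,\tilde a)$ of Theorem 3 by the angle $\alpha$ in the $(u_2,u_3)$-plane. This rotation fixes $(I,\theta e_1)$, so it gives another equivalent model $\phi_\alpha$.

Realize all these models on the probability space of the true model, with the same observations. The oscillator coordinates of $\phi_\alpha$ are $V^\alpha=e^{-i\theta\delta_\alpha\cdot U}V$, where $\delta_\alpha$ is the rotation of $\delta_0$. The vectors $\delta_\alpha$ are distinct because $\delta_0$ is not a multiple of $e_1$.

The $2k$ real coordinates of $\sqrt2\,V^\alpha$ are orthonormal. Let $\Pi_\alpha$ project onto their span. Computing cross-covariances gives

$$\operatorname{tr}(\Pi_\alpha\Pi_\beta)=2k\,e^{-\theta^2|\delta_\alpha-\delta_\beta|^2/2}.$$

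Let $\bar\Pi$ be the average of $\Pi_\alpha$ over $\alpha$. By dominated convergence, its Hilbert–Schmidt norm tends to zero as $\theta\to\infty$. For every encoder,

$$\frac1{2\pi}\int_0^{2\pi}\mathcal L_{\phi_\alpha}(q)\,d\alpha\ge k-\tfrac12\operatorname{tr}(\bar\Pi\Pi)\ge k-\tfrac12\sqrt d\,\|\bar\Pi\|_{\rm HS}.$$

The law of $\hat q$ does not depend on $\alpha$. Taking expectations, with $\theta$ large, proves the claim. ∎

### B. Proof of Theorem 7

Put $\rho^2=C_0\log N$ and $\theta=c_0/\rho$. Let $\chi$ be a smooth function equal to one on $[0,1]$ and zero on $[4,\infty)$. Take the two models of Theorem 3, written as in (4). Multiply their rotation rates, and the angle in (7), by

$$\chi\big((|u|^2+|v|^2)/\rho^2\big).$$

This defines the two drifts and $h_N$. The twist preserves $u$ and $|v|$, so it is inverted by reversing its angle.

Each drift, as well as $h_N$ and $h_N^{-1}$, is a fixed linear map plus a term $\rho F(z/\rho)$. Here $F$ is smooth, compactly supported and independent of $N$. This gives the uniform derivative bounds. For small $c_0$, the first drift is $2$-Lipschitz.

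The modified rotation fields are divergence-free and tangent to spheres in $(u,v)$. Both equations therefore keep the stationary law $\mathcal N(0,I/2)$ in these variables, and the modified twist preserves this law.

In each original model, $U$ is a stationary Ornstein–Uhlenbeck process and $|V|$ is the modulus of one. A union bound over time intervals gives

$$\mathbb P\Big(\sup_{t\le N\Delta}\big(|U_t|^2+|V_t|^2\big)\ge\rho^2\Big)\le CNe^{-c\rho^2}\le\frac1N$$

for large $C_0$ and $N$. Outside this event, the truncation does not change the observations. The original models are equivalent, so the two new laws of $(X_0,\dots,X_{N\Delta})$ have total variation distance at most $2/N$.

Let $\Pi_1$ and $\Pi_2$ project onto the spans of the coordinates of $(U,V)$ and $h_N(U,V)$. Both vectors are centered, with covariance bounded below independently of $N$. Since $\operatorname{rank}\Pi\le d=\operatorname{rank}\Pi_j$,

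$$\mathcal L_{\phi_j}(q)\ge c\operatorname{tr}\big(\Pi_j(I-\Pi)\big)\ge\tfrac c2\|\Pi_j-\Pi\|_{\rm HS}^2.$$

Each real coordinate of $\sqrt2\,e^{-i\theta\delta_0\cdot U}V$ has squared distance $1-e^{-\theta^2|\delta_0|^2/2}$ from the range of $\Pi_1$. Truncation changes that coordinate by $O(e^{-c\rho^2})$ in $L^2$. Hence $\|\Pi_1-\Pi_2\|_{\rm HS}^2\ge c\theta^2$ for large $N$. By the triangle inequality, every encoder satisfies

$$\mathcal L_{\phi_1}(q)+\mathcal L_{\phi_2}(q)\ge\frac c{\log N}.$$

As in Le Cam's two-point argument, integrate this against the minimum of the two data laws. That measure has mass at least $1-2/N$, which proves the theorem. ∎
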